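# Sparse deconvolution in spaces of measures with a limited field of view

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a signed Radon measure from its convolution with a compactly supported kernel $k\in L^2(\mathbb R^d)$, $k\neq0$, observed on a bounded open set. The unknown may charge every point that influences the data, so the forward operator has an infinite-dimensional null space. Consider finitely many delta peaks whose blurred images lie inside the field of view. We show that they form the unique minimum norm solution whenever the differences of their positions avoid a countable set depending only on $k$. No restriction on their number, signs or separation is needed. The exceptional set can be dropped if the peaks keep a margin from the boundary and obey an explicit density bound, which is optimal up to a factor depending on the dimension. For fully visible peaks, uniqueness is moreover equivalent to the source condition with a non-degenerate certificate. It therefore implies the rate $\mathcal O(\delta)$ for Tikhonov regularization, in the Bregman distance and against $\mathcal C^2$ test functions, with a constant depending on the solution.

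**Keywords:** Sparse deconvolution, Radon measures, source condition, null space property, mean-periodic measures, Tikhonov regularization.

**AMS Subject Classification (2020):** 65J20, 46E27, 42A85.

## 1 Introduction

Penalization with the Radon norm is a standard method for recovering point sources at unknown positions. Bredies and Pikkarainen [6] developed its regularization theory and obtained the rate $\mathcal O(\delta)$ for the Bregman distance under a source condition. They illustrate the theory with two model problems. For one of them, an elliptic source problem, they show that every sparse solution satisfies the source condition. For the other, a deconvolution problem [6, Example 1], the condition is not examined. The present paper deals with this second problem.

Let $k\in L^2(\mathbb R^d)$ be a non-zero kernel with compact support $A$, and let $\Omega\subset\mathbb R^d$ be a bounded open set, the field of view. The task is to find a measure $\mu$ with

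$$k*\mu=f^0\quad\text{in }\Omega. \tag{1}$$

All points of $\Omega-A$ contribute to the data, so $\mu$ is sought in the space $\mathcal M(X)$ of finite signed Radon measures on a bounded open set $X\supset\Omega-A$. Given data with $\|f^\delta-f^0\|_{L^2(\Omega)}\le\delta$, one solves

$$\min_{\mu\in\mathcal M(X)}\ \frac{\|k*\mu-f^\delta\|_{L^2(\Omega)}^2}{2}+\alpha\|\mu\|_{\mathcal M}. \tag{2}$$

With data on all of $\mathbb R^d$, the solution of (1) would be unique. With data on $\Omega$ it never is: mass in the interior can be compensated by further mass extending to the edge of $X$. We therefore ask which sparse measures are still singled out by their norm, and which of them satisfy the source condition.

Call a point $x$ *fully visible* if $x+A\subset\Omega$. Our answers concern fully visible peaks and hold for every kernel as above.

- There is a countable set $\Gamma$, depending only on $k$, such that a sum of peaks is the unique minimum norm solution whenever no difference of two positions lies in $\Gamma$. This covers almost every configuration of any number of peaks.
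- Let $A$ lie in a cube of side $\ell$, let the blurred peaks keep a margin $r$ from $\partial\Omega$, and put $R=r+\ell$. Then uniqueness holds for every configuration with fewer than $R/(2d\ell)$ peaks in each cube of side $2R$. It can fail with at most $R/\ell+2$ peaks per cube.
- A finite sum of peaks is the unique minimum norm solution if and only if it satisfies the source condition with a non-degenerate certificate.

The first two results come from a structure theorem for the null space: the atoms of a measure with $k*\nu=0$ in $\Omega$ satisfy a *discrete* convolution equation of their own.

Recovery theorems for signed peaks usually assume a minimum separation, together with a specific kernel or conditions on its shape [9, 2, 4, 19, 20]. Separation can be dispensed with for positive measures in one dimension, under determinantal or non-degeneracy conditions [21, 10]. Many of these works treat finitely many measurements or give explicit stability constants. We use all data in $\Omega$ and our stability constant is not explicit, but we assume neither separation, nor positivity, nor any shape or smoothness of $k$.

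The closest result on a limited field of view known to us is due to Felzenszwalb [14]. It concerns discrete signals of length $n$ and a box kernel of length $\ell$, for which $\ell^1$-minimization recovers up to about $n/\ell$ peaks; see also [11] for the circular case. Our density bound has the same order, and holds off the grid, for all kernels and in all dimensions. It is related in spirit to the frequency-independent pointwise bounds for exponential sums in [5, 13], although here the number of exponentials is infinite.

Uniqueness is known to be equivalent to a strict source condition, together with injectivity on the support, in finite dimensions [22]. In $\ell^1$, Flemming and Gerth [15] derive source-type conditions from injectivity and weak\*-to-weak continuity. On a continuum, a certificate has to attain its extrema exactly at the peaks, and its existence is normally assumed or verified by construction [12]. We obtain it from uniqueness alone.

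The paper is organized as follows. Section 2 derives the equation for the atoms of null measures. Section 3 applies it to minimum norm solutions. Section 4 treats the source condition and convergence rates. Section 5 gives examples, including those which show that the hypotheses are needed, and Section 6 concludes.

## 2 Convolution equations in spaces of measures

We first fix the notation. The objects $k$, $A$, $\Omega$, $X$ are as above, kernels and measures are real, and all cubes are closed and parallel to the axes. The set $A$ is contained in a cube of side $\ell$. We write $|E|$ for the Lebesgue measure of a set, $|\nu|$ for the total-variation measure of $\nu$, and

$$\tilde f(x)=f(-x),\qquad \hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}\,dx,\qquad Q_h=\Big[-\frac1{2h},\frac1{2h}\Big]^d .$$

For $v\in L^2(\Omega)$, extended by zero, the function $Kv=\tilde k*v$ is continuous on $\mathbb R^d$ and vanishes outside $X$. This defines a bounded operator $K:L^2(\Omega)\to\mathcal C_0(X)$ with adjoint $K^*\mu=(k*\mu)|_\Omega$. We denote the null space of $K^*$ by $\mathcal N$.

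For $r\ge0$ let

$$\Omega_r=\{x\in\mathbb R^d:\ x+A+[-r,r]^d\subset\Omega\}.$$

These sets are open, and $\Omega_0=\bigcup_{r>0}\Omega_r\subset X$ is the set of fully visible points. Whenever $r>0$ is given, we put

$$D=[0,r]^d,\qquad R=r+\ell,\qquad \lambda=\frac{|A+D|}{|D|}\in\big[1,(R/r)^d\big].$$

*Remark 1.* The space $\mathcal N$ is infinite-dimensional. Choose a real direction $\omega$ for which $t\mapsto\hat k(t\omega)$ is not identically zero. This is an entire function of exponential type which tends to zero as $t\to\pm\infty$, so it is not a polynomial times an exponential. By Hadamard's factorization theorem it has infinitely many complex zeros. For each zero $t$, the real and imaginary parts of $e^{2\pi i t\omega\cdot x}\,dx$, restricted to $X$, belong to $\mathcal N$.

The only lower bound for $\hat k$ that we need comes from the following classical fact.

**Theorem 1.** [17, Section III.G.2] *If $F\not\equiv0$ is an entire function of exponential type which is bounded on $\mathbb R$, then $\int_{\mathbb R}\big|\log|F(t)|\big|\,(1+t^2)^{-1}\,dt<\infty$.*

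**Lemma 1.** *For each $a>0$, the set $B_h=\{\xi\in2Q_h:|\hat k(\xi)|<e^{-a/h}\}$ satisfies $|B_h|=o(h^{-d})$ as $h\to0$.*

*Proof.* The real zeros of $\hat k$ form a null set, so Theorem 1 applies to $t\mapsto\hat k(t\omega)$ for almost every unit vector $\omega$. The set $I_h(\omega)=\{t>0:t\omega\in B_h\}$ lies in $[0,\sqrt d/h]$, and for such $\omega$,

$$|I_h(\omega)|\le h^{-1/2}+\frac ha\Big(1+\frac d{h^2}\Big)\int_{h^{-1/2}}^\infty\frac{\big|\log|\hat k(t\omega)|\big|}{1+t^2}\,dt=o(h^{-1}).$$

Polar coordinates give $h^d|B_h|\le d^{(d-1)/2}\int_{S^{d-1}}h|I_h(\omega)|\,d\omega$. This tends to zero by dominated convergence. □

The next proposition says that, however fast $\hat k$ decays, the space $k*L^2(D)$ contains families whose total spectrum is spread over a fixed fraction of a large cube. The proof uses splines whose order grows with the frequency, a device familiar from Ehrenpreis' cut-off functions, and a trace count in the manner of Landau [18].

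**Proposition 1.** *Let $r>0$. There are $h_n\to0$, $\lambda_n\to\lambda$ and, for each $n$, finitely many real functions $u_{n,i}\in L^2(D)$ such that $p_n=\sum_i|\hat k\,\hat u_{n,i}|^2$ satisfies*

$$\int_{\mathbb R^d}p_n=1,\qquad p_n\le\lambda_nh_n^d,\qquad \int_{Q_{h_n}}p_n\to1. \tag{3}$$

*Proof.* Fix $0<\varepsilon<\min\{1,r\}$ and consider $h\to0$. Let $M=\lfloor\varepsilon/h\rfloor$, and let $b$ be the $M$-fold convolution of the indicator function of $[0,h]^d$. Then $\operatorname{supp}b\subset[0,\varepsilon]^d$ and

$$|\hat b(\xi)|=\prod_{i=1}^d\Big|\frac{\sin(\pi h\xi_i)}{\pi\xi_i}\Big|^M .$$

Let $E_h\subset L^2(D)$ be the real span of the translates $b(\cdot-z)$ with $z\in h\mathbb Z^d\cap[0,r-\varepsilon]^d$. For $u\in E_h$, the transform $\hat u$ is $\hat b$ times a trigonometric polynomial of period $1/h$ in each variable. In particular, the translates are linearly independent and $\dim E_h=(1+o(1))(r-\varepsilon)^dh^{-d}$.

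For $l\in\mathbb Z^d$ and almost every $\xi\in Q_h$, periodicity gives

$$|\hat u(\xi+l/h)|=\beta_l(\xi)^M|\hat u(\xi)|,\qquad \beta_l(\xi)=\prod_{i:\,l_i\ne0}\frac{|h\xi_i|}{|h\xi_i+l_i|}.$$

The factor with index $i$ is at most $(2|l_i|-1)^{-1}\le 1$, so $\sum_l\beta_l(\xi)^2\le(1+\pi^2/4)^d$. If $\xi+l/h\notin(1+\varepsilon)Q_h$, one of the factors is at most $(1+\varepsilon)^{-1}$. Hence, with $a=\frac23\varepsilon\log(1+\varepsilon)$,

$$\int_{\mathbb R^d\setminus(1+\varepsilon)Q_h}|\hat u|^2\le\Big(1+\frac{\pi^2}4\Big)^d(1+\varepsilon)^{2-2M}\|u\|_2^2\le Ce^{-3a/h}\|u\|_2^2 . \tag{4}$$

Take $B_h$ from Lemma 1 with this $a$. By Bessel's inequality, every orthonormal system $(f_i)$ supported in a bounded set $U$ satisfies

$$\sum_i|\hat f_i(\xi)|^2\le|U|\quad\text{for all }\xi\in\mathbb R^d. \tag{5}$$

The quadratic form $u\mapsto\int_{B_h}|\hat u|^2$ on $E_h$ therefore has trace at most $|D||B_h|=o(h^{-d})$. Let $E_h'$ be spanned by its eigenvectors with eigenvalue at most $1/2$. Then

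$$N_h:=\dim E_h'=(1+o(1))(r-\varepsilon)^dh^{-d}.$$

For $u\in E_h'$ and small $h$, at least a quarter of $\|\hat u\|_2^2$ lies in $(1+\varepsilon)Q_h\setminus B_h$. Thus $\|k*u\|_2^2\ge\frac14e^{-2a/h}\|u\|_2^2$, and (4) yields

$$\int_{\mathbb R^d\setminus(1+\varepsilon)Q_h}|\hat k\hat u|^2\le4C\|k\|_1^2\,e^{-a/h}\,\|k*u\|_2^2 . \tag{6}$$

Choose $u_1,\dots,u_{N_h}\in E_h'$ such that the functions $\sqrt{N_h}\,k*u_i$ are orthonormal, and set $p=\sum_i|\hat k\hat u_i|^2$. Then $\int p=1$, and (5) with $U=A+D$ gives

$$p\le\frac{|A+D|}{N_h}=(1+o(1))\,\lambda\Big(\frac r{r-\varepsilon}\Big)^dh^d .$$

By (6), the mass of $p$ outside $(1+\varepsilon)Q_h$ tends to zero with $h$. Its mass in $(1+\varepsilon)Q_h\setminus Q_h$ is at most $((1+\varepsilon)^d-1)h^{-d}\|p\|_\infty$. It remains to take $\varepsilon_n\to0$ and, for each $n$, a sufficiently small $h_n$. □

We now test null measures against the inverse Fourier transforms of the $p_n$. In the limit, only the atoms remain.

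**Theorem 2.** *For each $r>0$ there is a function $\gamma=\gamma_r:\mathbb R^d\to[-1,1]$, depending only on $k$ and $r$, with the following properties.*

*(i) $\gamma(0)=1$, $\gamma$ vanishes outside a countable subset of $[-R,R]^d$, and $\sum_y\gamma(y)^2\le\lambda$.*

*(ii) For $y\ne0$ we have $|\gamma(y)|\le\lambda-1$ and $|\gamma(y)|\le q:=(1-(10\lambda)^{-2})^{1/2}<1$.*

*(iii) Every $\nu\in\mathcal N$ satisfies*

$$\sum_{y\in X}\gamma(y-x)\,\nu(\{y\})=0\quad\text{for all }x\in\Omega_r. \tag{7}$$

*Proof.* Take $p_n$ from Proposition 1, abbreviate $Q_n=Q_{h_n}$, and put

$$\Phi_n(x)=\int_{\mathbb R^d}p_n(\xi)e^{2\pi ix\cdot\xi}\,d\xi,\qquad \Psi_n(x)=\int_{Q_n}p_n(\xi)e^{2\pi ix\cdot\xi}\,d\xi .$$

Both functions are real because $p_n$ is even. By (3), $|\Phi_n|\le\Phi_n(0)=1$ and $\|\Phi_n-\Psi_n\|_\infty\to0$. Moreover,

$$\Phi_n=\tilde k*\sum_ik*u_{n,i}*\tilde u_{n,i}, \tag{8}$$

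so $\Phi_n$ vanishes outside $(A+D)-(A+D)\subset[-R,R]^d$.

We claim that a subsequence converges at *every* point. By Plancherel's theorem and (3), the positive measures $\kappa_n=h_n^{-d}\Psi_n^2\,dx$ have mass at most $\lambda_n$. After passing to a subsequence, they converge weak\* to a finite measure $\kappa$. Choose a Schwartz function $g$ with $\hat g=1$ on $[-\frac12,\frac12]^d$. Then $\Psi_n=\Psi_n*h_n^{-d}g(\cdot/h_n)$, and the Cauchy–Schwarz inequality gives

$$\Psi_n(x)^2\le\|g\|_1\int\Big|g\Big(\frac{x-y}{h_n}\Big)\Big|\,d\kappa_n(y).$$

For each $t>0$, the contribution of $\{|y-x|>t\}$ tends to zero. Letting first $n\to\infty$ and then $t\to0$, we obtain

$$\limsup_{n\to\infty}\Psi_n(x)^2\le\|g\|_1\|g\|_\infty\,\kappa(\{x\}).$$

Thus $\Psi_n\to0$ outside the countable set of atoms of $\kappa$. A diagonal argument on this set proves the claim. Let $\gamma$ be the common pointwise limit of $\Phi_n$ and $\Psi_n$.

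(i) Only the bound on the sum remains to be shown. Note that

$$h_n^d\int_{Q_n}e^{2\pi iy\cdot\xi}\,d\xi\to0\quad\text{for }y\ne0. \tag{9}$$

For a finite set $F$, let $P(\xi)=\sum_{y\in F}\gamma(y)e^{2\pi iy\cdot\xi}$. The Cauchy–Schwarz inequality, (3) and (9) give

$$\Big(\sum_{y\in F}\gamma(y)^2\Big)^2=\lim_n\Big|\int_{Q_n}Pp_n\Big|^2\le\lim_n\lambda_nh_n^d\int_{Q_n}|P|^2=\lambda\sum_{y\in F}\gamma(y)^2 .$$

(ii) Let $y\ne0$. Since $\lambda_nh_n^d-p_n\ge0$, it follows from (9) that

$$|\gamma(y)|=\lim_n\Big|\int_{Q_n}(\lambda_nh_n^d-p_n)e^{2\pi iy\cdot\xi}\,d\xi\Big|\le\lim_n\int_{Q_n}(\lambda_nh_n^d-p_n)=\lambda-1 .$$

For the second bound, the inequality $|\sin mt|\le m|\sin t|$ and Jensen's inequality show that, for $m\in\mathbb N$,

$$1-\Phi_n(2my)=2\int\sin^2(2\pi my\cdot\xi)\,p_n\,d\xi\le2m^2\Big(1-\int\cos^2(2\pi y\cdot\xi)\,p_n\,d\xi\Big)\le2m^2\big(1-\Phi_n(y)^2\big).$$

The resulting inequality passes to $\gamma$. By (i), there is an $m$ with $1\le m\le\lceil4\lambda\rceil\le5\lambda$ and $\gamma(2my)\le\frac12$. Hence $1-\gamma(y)^2\ge(10\lambda)^{-2}$.

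(iii) By (8), $\Phi_n(\cdot-x)=Kv_n$ for an $L^2$ function $v_n$ supported in $x+A+D-D\subset\Omega$. Therefore

$$\int_X\Phi_n(y-x)\,d\nu(y)=\langle K^*\nu,v_n\rangle=0 .$$

Dominated convergence gives $\int_X\gamma(y-x)\,d\nu(y)=0$. This is (7), because $\gamma$ vanishes outside a countable set. □

## 3 Minimum norm solutions

We call $\mu^\dagger\in\mathcal M(X)$ a *minimum norm solution* if it minimizes $\|\mu\|_{\mathcal M}$ subject to $K^*\mu=K^*\mu^\dagger$. Uniqueness will be obtained from the usual criterion of compressed sensing [16, Chapter 4].

**Definition 1.** A countable set $S\subset X$ has the *null space property* if $|\nu|(S)<|\nu|(X\setminus S)$ for all $\nu\in\mathcal N\setminus\{0\}$.

If $S$ has this property, every measure $\mu^\dagger$ concentrated on $S$ is the unique minimum norm solution. Indeed, for $\nu\in\mathcal N\setminus\{0\}$,

$$\|\mu^\dagger+\nu\|_{\mathcal M}\ge\|\mu^\dagger\|_{\mathcal M}-|\nu|(S)+|\nu|(X\setminus S)>\|\mu^\dagger\|_{\mathcal M}.$$

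Theorem 2 enters through the following consequence of (7):

$$|\nu(\{x\})|\le\sum_{y\ne x}|\gamma_r(y-x)|\,|\nu(\{y\})|\qquad\text{for }\nu\in\mathcal N,\ x\in\Omega_r. \tag{10}$$

An atom of a null measure thus forces further atoms, of greater total mass, at offsets from a fixed countable set. For generic positions, different peaks cannot share these companions.

**Theorem 3.**

*(i) There is a countable set $\Gamma\subset\mathbb R^d\setminus\{0\}$, depending only on $k$, such that every countable $S\subset\Omega_0$ with $(S-S)\cap\Gamma=\emptyset$ has the null space property.*

*(ii) For $s\in\mathbb N$ and $r>0$ there is a finite set $\Gamma_{s,r}\subset\mathbb R^d\setminus\{0\}$, depending only on $k$, $s$ and $r$, such that every $S\subset\Omega_r$ with at most $s$ points and $(S-S)\cap\Gamma_{s,r}=\emptyset$ has the null space property. The cardinality of $\Gamma_{s,r}$ is bounded in terms of $s$, $d$ and $\ell/r$.*

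*Proof.* (i) Let $Z=\bigcup_{n\ge1}\{\gamma_{1/n}\ne0\}$ and $\Gamma=(Z-Z)\setminus\{0\}$. The set $Z$ is countable and contains $0$. By assumption, the sets $x+Z$ with $x\in S$ are pairwise disjoint. Hence the sets $Z_x=(x+Z)\setminus\{x\}$ are pairwise disjoint and do not meet $S$.

Let $\nu\in\mathcal N\setminus\{0\}$. Each $x\in S$ lies in some $\Omega_{1/n}$, so (10) and Theorem 2(ii) give $|\nu(\{x\})|\le q_x|\nu|(Z_x)$ with $q_x<1$. If some $|\nu|(Z_x)$ is positive, summation yields

$$|\nu|(S)<\sum_{x\in S}|\nu|(Z_x)\le|\nu|(X\setminus S).$$

Otherwise $|\nu|(S)=0<|\nu|(X\setminus S)$.

(ii) Let $\varepsilon=(1-q)/(3s)$, $Z=\{|\gamma_r|\ge\varepsilon\}$ and $\Gamma_{s,r}=(Z-Z)\setminus\{0\}$. By Theorem 2(i), $Z$ has at most $\lambda/\varepsilon^2$ elements, which gives the bound on the cardinality.

For each $y$, at most one $x\in S$ satisfies $y-x\in Z$, and for $y\in S$ this is $x=y$. Hence $\sum_{x\in S\setminus\{y\}}|\gamma_r(y-x)|$ is at most $s\varepsilon$ for $y\in S$, and at most $q+s\varepsilon$ for $y\notin S$. Summing (10) over $S$, we find

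$$(1-s\varepsilon)\,|\nu|(S)\le(q+s\varepsilon)\,|\nu|(X\setminus S).$$

Since $q+s\varepsilon<1-s\varepsilon$, the assertion follows. □

*Remark 2.* For each $s$, part (i) applies to Lebesgue-almost every $(x_1,\dots,x_s)\in\Omega_0^s$, simultaneously for all amplitudes. It also applies almost surely to an infinite sequence of independent positions with densities on $\Omega_0$ and summable amplitudes, even if the positions are dense. Part (ii) shows that closeness is no obstacle in itself: any $s$ points of $\Omega_r$ are admissible once their diameter is below a threshold depending on $k$, $s$ and $r$.

The exceptional differences do no harm if the peaks are not too dense on the scale of the margin.

**Theorem 4.** *Let $r>0$, $R=r+\ell$ and $S\subset\Omega_r$. Suppose that every cube of side $2R$ contains at most $N$ points of $S$, where*

$$N\Big(1-\Big(\frac rR\Big)^d\Big)<\frac12 . \tag{11}$$

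*Then $S$ has the null space property. Condition (11) holds if $N<R/(2d\ell)$. In particular, every set of $s$ points in $\Omega_{2ds\ell}$ has the null space property.*

*Proof.* For $x\in S$ put $C_x=x+[-R,R]^d$. By (10) and Theorem 2,

$$|\nu(\{x\})|\le(\lambda-1)\big(|\nu|(C_x)-|\nu(\{x\})|\big),$$

that is, $|\nu(\{x\})|\le(1-\lambda^{-1})|\nu|(C_x)$. Each point lies in at most $N$ of the cubes $C_x$, and $\lambda\le(R/r)^d$. Summation and (11) give $|\nu|(S)<\frac12\|\nu\|_{\mathcal M}$ for $\nu\ne0$. The remaining statements follow from $1-(r/R)^d\le d\ell/R$. □

*Remark 3.* Equation (7) can be applied componentwise. Theorems 3 and 4 therefore remain true for $\mathbb R^m$-valued measures with any norm on $\mathbb R^m$, if each component is convolved with $k$.

## 4 Regularization properties

Throughout this section,

$$\mu^\dagger=\sum_{j=1}^sa_j\delta_{x_j},\qquad a_j\ne0,\qquad\sigma_j=\operatorname{sgn}a_j,\qquad S=\{x_1,\dots,x_s\}\subset\Omega_0, \tag{12}$$

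with distinct points $x_j$. The source condition of [6] asks for a $v\in L^2(\Omega)$ such that $w=Kv$ satisfies $\|w\|_\infty\le1$ and $w(x_j)=\sigma_j$. We will obtain a stronger property.

Let $Y=\mathcal C_0^2(\mathbb R^d)$ be the Banach space of $\mathcal C^2$ functions whose derivatives up to order two vanish at infinity. Put

$$\mathcal R=K\big(\mathcal C_c^\infty(\Omega)\big)\subset Y,\qquad W=\{w\in Y:\|w\|_\infty\le1,\ w(x_j)=\sigma_j\text{ for all }j\}.$$

**Definition 2.** Let $W^\circ$ consist of those $w\in W$ for which $|w|<1$ outside $S$ and each $\sigma_j\nabla^2w(x_j)$ is negative definite. An element of $W^\circ\cap\mathcal R$ is a *non-degenerate certificate* for $\mu^\dagger$.

We first observe that values and gradients on $S$ can be prescribed. Write $Jw=(w(x_j),\nabla w(x_j))_{j=1}^s$.

**Lemma 2.** *No non-zero distribution supported in $S$ vanishes on $\mathcal R$. Consequently, there is a subspace $\mathcal V\subset\mathcal C_c^\infty(\Omega)$ such that $JK:\mathcal V\to\mathbb R^{s(d+1)}$ is bijective.*

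*Proof.* If $T$ is supported in $S$ and vanishes on $\mathcal R$, then $k*T=0$ in $\Omega$. Since $\operatorname{supp}(k*T)\subset S+A\subset\Omega$, we get $\hat k\hat T=0$, and $T=0$ by analyticity. Hence no non-zero linear functional vanishes on $J(\mathcal R)$, which gives the second assertion. □

If no certificate exists, the Hahn–Banach theorem produces an obstruction in $Y^*$. A priori this is a distribution of order two, which does not contradict uniqueness among measures. The main step is to show that it is in fact a measure. Near each peak it resembles the generator of a Lévy process, so its symbol is a negative definite function in the sense of [3]. Proposition 1 forces these symbols to be bounded.

**Proposition 2.** *Let $T\in Y^*$ vanish on $\mathcal R$ and be non-negative on $W$. Then $T$ is a finite measure on $\mathbb R^d$, and*

$$\sum_j\sigma_jT(\{x_j\})\ge|T|(\mathbb R^d\setminus S). \tag{13}$$

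*Proof.* Test functions are dense in $Y$, so we may regard $T$ as a distribution. It satisfies $k*T=0$ in $\Omega$.

*Step 1: Decomposition of $T$.* Given a neighbourhood $V$ of $S$, choose $w\in W$ supported in $V$. For every test function $g$ supported outside $\overline V$ with $|g|\le1$, we have $w\pm g\in W$ and hence $|T(g)|\le T(w)$. Thus $T$ is a Radon measure on $\mathbb R^d\setminus S$, with finite mass outside each neighbourhood of $S$.

Choose $r>0$ and disjoint open balls $V_j$ centred at $x_j$ with $\overline{V_j}\subset\Omega_r$. Let $\chi_j\in\mathcal C_c^\infty(V_j)$ satisfy $0\le\chi_j\le1$ and $\chi_j=1$ near $x_j$. Put $w_1=\sum_j\sigma_j\chi_j$ and $C_0=T(w_1)$. If $f\in\mathcal C_c^\infty(V_j)$ satisfies $0\le f\le1$ and $f(x_j)=0$, then $w_1-\sigma_jf\in W$. Therefore

$$\sigma_jT(f)\le C_0\|f\|_\infty\qquad\text{for }f\in\mathcal C_c^\infty(V_j),\ f\ge0,\ f(x_j)=0. \tag{14}$$

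In particular, the positive part $\tau_j$ of $\sigma_jT$ on $V_j\setminus\{x_j\}$ is a finite measure. Define compactly supported distributions

$$L_j(f)=\int\chi_jf\,d\tau_j-\sigma_jT(\chi_jf)-c_jf(x_j),$$

with $c_j$ chosen such that $L_j(1)=0$. With $L=\sum_j\sigma_jL_j$, we then have $T=\rho-L$ for a finite measure $\rho$.

On $\mathbb R^d\setminus\{x_j\}$, the distribution $L_j$ is the positive Radon measure $\Lambda_j=\chi_j(\tau_j-\sigma_jT)$. We claim that

$$L_j(f)\ge\int f\,d\Lambda_j\ge0\qquad\text{for smooth }f\ge0\text{ with }f(x_j)=0. \tag{15}$$

Let $0\le\theta_t\le1$ be a smooth cut-off which equals $1$ near $x_j$ and is supported within distance $t$ of $x_j$. Then $L_j((1-\theta_t)f)=\int(1-\theta_t)f\,d\Lambda_j$. By (14), $L_j(\theta_tf)\ge-C_0\|\theta_tf\|_\infty$, and the right-hand side tends to zero with $t$. Fatou's lemma gives (15).

*Step 2: $\hat L$ is bounded on a fixed fraction of large cubes.* Let $u\in L^2(D)$. The distribution $k*u*T$ vanishes on the open set $\{y:y-D\subset\Omega\}$. This set contains the support of $k*u*L$, because $\overline{V_j}\subset\Omega_r$. So $k*u*L$ agrees with the $L^2$ function $k*u*\rho$ on a neighbourhood of its support, and

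$$\|k*u*L\|_2\le\|k*u*\rho\|_2\le\|\rho\|_{\mathcal M}\|k*u\|_2 .$$

Applying this to the functions $u_{n,i}$ of Proposition 1 and summing the squares gives $\int|\hat L|^2p_n\le\|\rho\|_{\mathcal M}^2$.

Write $Q_n=Q_{h_n}$, $C_1=2\|\rho\|_{\mathcal M}+1$ and $G_n=\{\xi\in Q_n:|\hat L(\xi)|\le C_1\}$. Chebyshev's inequality and (3) show that, for large $n$, we have $\int_{G_n}p_n\ge\frac12$ and hence

$$|G_n|\ge\frac{|Q_n|}{4\lambda}=2c\,|2Q_n|,\qquad c=\frac1{2^{d+3}\lambda}.$$

*Step 3: The same holds for each $\hat L_j$.* For fixed $j$, put $e_\xi(x)=e^{-2\pi i\xi\cdot(x-x_j)}$ and $\psi_j(\xi)=L_j(1-e_\xi)$. The functions $\psi_j$ are continuous, and

$$\hat L(\xi)=-\sum_j\sigma_j\psi_j(\xi)e^{-2\pi ix_j\cdot\xi}.$$

By (15), the form $(f,g)\mapsto L_j(f\bar g)$ is positive semidefinite on smooth functions vanishing at $x_j$. We have

$$L_j\big((1-e_\xi)(1-e_\eta)\big)=\psi_j(\xi)+\psi_j(\eta)-\psi_j(\xi+\eta),\qquad L_j(|1-e_\xi|^2)=2\operatorname{Re}\psi_j(\xi).$$

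The Cauchy–Schwarz inequality thus gives

$$|\psi_j(\xi+\eta)-\psi_j(\xi)|\le|\psi_j(\eta)|+2|\psi_j(\xi)|^{1/2}|\psi_j(\eta)|^{1/2}. \tag{16}$$

Let $H_n(\xi)=\{\eta\in[0,1]^d:\xi+\eta\in G_n\}$ and $F_n=\{\xi:|H_n(\xi)|\ge c\}$. The function $|H_n(\cdot)|$ is at most $1$, has integral $|G_n|$, and vanishes outside $2Q_n$ for large $n$. It follows that

$$F_n\subset2Q_n,\qquad|F_n|\ge c\,|2Q_n|. \tag{17}$$

There is a $\beta>0$ such that

$$\sup_{\eta\in H}\Big|\sum_jz_je^{-2\pi ix_j\cdot\eta}\Big|\ge\beta\max_j|z_j|$$

for all $z\in\mathbb C^s$ and all measurable $H\subset[0,1]^d$ with $|H|\ge c$. Otherwise, by compactness, there would be a $z\ne0$ whose exponential sum is at most $t$ in modulus on a set of measure at least $c$, for every $t>0$. The sum would then vanish on a set of positive measure, hence identically, which is impossible for distinct $x_j$.

For $\xi\in F_n$, apply this with $H=H_n(\xi)$ and $z_j=\sigma_j\psi_j(\xi)e^{-2\pi ix_j\cdot\xi}$. Write $\psi^*=\max_j|\psi_j(\xi)|$. By (16), the exponential sum differs from $-\hat L(\xi+\eta)$ by at most $C(1+\sqrt{\psi^*})$ on $[0,1]^d$. Hence $\beta\psi^*\le C_1+C(1+\sqrt{\psi^*})$, and there is a $C_2$ independent of $n$ with

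$$|\psi_j|\le C_2\quad\text{on }F_n,\qquad j=1,\dots,s. \tag{18}$$

*Step 4: Each $L_j$ is a finite measure.* For $y\ne0$, the fraction of $2Q_n$ on which $\operatorname{dist}(y\cdot\xi,\mathbb Z)\le c/4$ tends to $c/2$. Together with (17), this gives

$$\liminf_{n\to\infty}\frac1{|F_n|}\int_{F_n}(1-\cos2\pi y\cdot\xi)\,d\xi\ge c':=\frac12\Big(1-\cos\frac{\pi c}2\Big)>0 .$$

By (15), $\operatorname{Re}\psi_j(\xi)\ge\int(1-\cos2\pi(x-x_j)\cdot\xi)\,d\Lambda_j(x)$. Averaging over $F_n$ and using (18) and Fatou's lemma, we see that $\Lambda_j$ has mass at most $C_2/c'$.

The distribution $L_j-\Lambda_j$ is supported in $\{x_j\}$, so $P(\xi)=(L_j-\Lambda_j)(e_\xi)$ is a polynomial. By (18), it is bounded on $F_n$ uniformly in $n$. Suppose that it has degree $m\ge1$. Then $h_n^mP(\cdot/h_n)$ converges uniformly on $[-1,1]^d$ to the leading homogeneous part of $P$. By (17), this part vanishes on a set of positive measure, a contradiction. So $P$ is constant, and $L_j-\Lambda_j$ is a multiple of $\delta_{x_j}$. This proves that $T$ is a finite measure.

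Finally, let $g\in\mathcal C_c^\infty(\mathbb R^d\setminus S)$ with $|g|\le1$. If $w\in W$ is supported sufficiently close to $S$, then $w-g\in W$, so $T(w)\ge T(g)$. Shrinking the support of $w$ to $S$ and taking the supremum over $g$ gives (13). □

**Theorem 5.** *A measure $\mu^\dagger$ of the form (12) is the unique minimum norm solution if and only if it has a non-degenerate certificate. In particular, it satisfies the source condition whenever $S$ is as in Theorem 3 or Theorem 4.*

*Proof.* Let $w=Kv$ be a non-degenerate certificate and let $K^*\mu=K^*\mu^\dagger$. Then

$$\|\mu^\dagger\|_{\mathcal M}=\langle\mu^\dagger,w\rangle=\langle\mu,w\rangle\le\|\mu\|_{\mathcal M}.$$

Equality forces $\mu$ to be concentrated on $S$, and then $\mu=\mu^\dagger$ by Lemma 2.

Conversely, suppose that $W^\circ\cap\mathcal R=\emptyset$. By Lemma 2, $Y=\ker J\oplus K\mathcal V$, and there is a $w_0\in K\mathcal V$ with $Jw_0=(\sigma_j,0)_{j}$. The set $W^\circ-w_0$ is a non-empty convex subset of $\ker J$. It is open in $\ker J$, since the Hessian conditions control small perturbations near $S$, and $|w|$ stays away from $1$ elsewhere. It does not meet the subspace $\mathcal R\cap\ker J$.

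The Hahn–Banach theorem gives a continuous functional $T$ on $\ker J$ which vanishes on this subspace and is positive on $W^\circ-w_0$. Extend it by zero on $K\mathcal V$. Then $T\in Y^*$ vanishes on $\mathcal R$ and is positive on $W^\circ$. Every proper convex combination of an element of $W$ with an element of $W^\circ$ lies in $W^\circ$, so $T\ge0$ on $W$.

By Proposition 2, $T$ is a non-zero finite measure satisfying (13). In particular, it charges $S$. Its restriction $\nu$ to $X$ is therefore non-zero, and it belongs to $\mathcal N$ because all $Kv$ vanish outside $X$. For small $t>0$, (13) gives

$$\|\mu^\dagger-t\nu\|_{\mathcal M}=\|\mu^\dagger\|_{\mathcal M}-t\sum_j\sigma_j\nu(\{x_j\})+t|\nu|(X\setminus S)\le\|\mu^\dagger\|_{\mathcal M}.$$

Hence $\mu^\dagger$ is not the unique minimum norm solution. □

The passage from a certificate to convergence rates follows known lines [7, 8, 1]. We include the short argument. Minimizers of (2) exist by [6, Proposition 1].

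**Theorem 6.** *Let $\mu^\dagger$ be of the form (12) and be the unique minimum norm solution, as is the case for $S$ as in Theorem 3 or 4. Let $f^0=K^*\mu^\dagger$, $\|f^\delta-f^0\|\le\delta$ and $\alpha\sim\delta$. Then every minimizer $\mu_\alpha^\delta$ of (2) satisfies*

$$\int_X\operatorname{dist}(x,S)^2\,d|\mu_\alpha^\delta|(x)\le C\delta,\qquad|\langle\mu_\alpha^\delta-\mu^\dagger,g\rangle|\le C\delta\,\|g\|_{\mathcal C^2}\quad\text{for all }g\in Y.$$

*The Bregman distance associated with a non-degenerate certificate is also $\mathcal O(\delta)$. The constants may depend on $\mu^\dagger$, but not on $\delta$, $f^\delta$ or $g$.*

*Proof.* Let $w=Kv$ be a certificate from Theorem 5. Write $\mu=\mu_\alpha^\delta$ and $z=K^*\mu-f^\delta$, and let $b=\|\mu\|_{\mathcal M}-\langle\mu,w\rangle\ge0$ be the Bregman distance. Comparing the values of (2) at $\mu$ and $\mu^\dagger$ gives

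$$\tfrac12\|z\|^2+\alpha b\le\tfrac12\delta^2-\alpha\langle z+f^\delta-f^0,v\rangle .$$

Completing the square, we obtain

$$\tfrac12\|z+\alpha v\|^2+\alpha b\le\tfrac12(\delta+\alpha\|v\|)^2 .$$

Hence $b=\mathcal O(\delta)$ and $\|K^*(\mu-\mu^\dagger)\|=\mathcal O(\delta)$. By non-degeneracy, $1-|w(x)|\ge c\operatorname{dist}(x,S)^2$ on the bounded set $X$ for some $c>0$. This proves the first estimate.

Given $g\in Y$, choose $v_g\in\mathcal V$ with $JKv_g=Jg$. Then $\|v_g\|+\|Kv_g\|_{\mathcal C^2}\le C\|g\|_{\mathcal C^2}$, and Taylor's formula gives $|g-Kv_g|\le C\|g\|_{\mathcal C^2}\operatorname{dist}(\cdot,S)^2$. The second estimate now follows from

$$\langle\mu-\mu^\dagger,g\rangle=\langle K^*(\mu-\mu^\dagger),v_g\rangle+\langle\mu,g-Kv_g\rangle. \qquad\square$$

*Remark 4.* In a small fixed ball around $x_j$, the total mass of $\mu_\alpha^\delta$ is thus $a_j+\mathcal O(\delta)$ and its barycentre is $x_j+\mathcal O(\delta)$. We do not claim that $\mu_\alpha^\delta$ has exactly $s$ peaks. The criterion of [12] for this concerns the certificate of minimal norm, which need not be ours. Also, source elements cannot stay bounded as peaks of opposite signs collide, since then $2\le\|v\|\,\|k(\cdot-x_i)-k(\cdot-x_j)\|_2$.

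*Remark 5.* If $k\in\mathcal C^2(\mathbb R^d)$, finitely many samples suffice for each $\mu^\dagger$ as in Theorem 6. For $v\in\mathcal C_c^\infty(\Omega)$, the Riemann sums $K_hv=h^d\sum_{y\in h\mathbb Z^d}v(y)k(y-\cdot)$ converge to $Kv$ in $Y$. Hence $JK_h$ has a uniformly bounded inverse on $\mathcal V$ for small $h$. If $Kv\in W^\circ$, a correction $v_h\in\mathcal V$ with $v_h\to0$ restores the values and gradients on $S$, so that $K_h(v+v_h)\in W^\circ$. Uniqueness and the rates then hold, by the same proofs, for data on $h\mathbb Z^d\cap\Omega$, once $h$ is below a threshold depending on $\mu^\dagger$.

## 5 Examples

The first example is a common kernel without exceptional differences. The other two show that the hypotheses of Section 3 cannot be removed in general.

*Example 1 (out-of-focus blur).* Let $d\ge2$ and let $k$ be the indicator function of a ball of radius $\varrho$. Then every countable $S\subset\Omega_0$ has the null space property, so Theorem 6 applies to all fully visible sparse measures.

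To see this, recall from the asymptotics of Bessel functions that, with constants $c>0$ and $\vartheta$,

$$|\hat k(\xi)|^2=c\,|\xi|^{-d-1}\Big(1+\cos(4\pi\varrho|\xi|-\vartheta)+\mathcal O\big((1+|\xi|)^{-1}\big)\Big).$$

Take $u=\Delta^du_0$ with a non-zero test function $u_0$, so that $P(\zeta)=|\zeta|^{-d-1}|\hat u(\zeta)|^2$ is integrable. Let $\Phi_h$ be the autocorrelation of $k*u(\cdot/h)$, normalized by $\Phi_h(0)=1$. Up to a factor independent of $y$, the value $\Phi_h(y)$ equals

$$\int P(\zeta)\big(1+\cos(4\pi\varrho|\zeta|/h-\vartheta)\big)e^{2\pi iy\cdot\zeta/h}\,d\zeta+o(1).$$

Apply the Riemann–Lebesgue lemma along rays. For $y=0$ the limit is $\int P>0$. For $y\ne0$ it is zero, because $y\cdot\omega\notin\{0,\pm2\varrho\}$ for almost every unit vector $\omega$. So $\Phi_h$ converges boundedly to the indicator function of $\{0\}$. As in the proof of Theorem 2(iii), null measures have no atoms in $\Omega_0$.

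*Example 2 (the density bound).* Given $\ell$ and $r$, choose $t<\ell$ so close to $\ell$ that $\lfloor R/t\rfloor=\lfloor R/\ell\rfloor$. Let $g\ge0$ be a non-zero smooth function supported in $[0,\ell-t]^d$, and let $k=g+g(\cdot-te_1)$, where $e_1$ is the first unit vector. Take $\Omega=\,]-a,a[^d$ and $X=\,]-a-2\ell,a+2\ell[^d$. The restriction $\nu$ of the alternating comb $\sum_{n\in\mathbb Z}(-1)^n\delta_{nte_1}$ to $X$ belongs to $\mathcal N$.

Fix an integer $m>R/t$, and let $S$ consist of the points $nte_1\in\Omega_r$ for which $n$ is even or $n\equiv1\pmod{2m}$. A cube of side $2R$ contains at most $\lfloor R/\ell\rfloor+2$ points of $S$. As $a\to\infty$, the proportion of the atoms of $\nu$ lying in $S$ tends to $\frac12+\frac1{2m}$. For large $a$, the measure $\mu^\dagger=\nu|_S$ is therefore not a minimum norm solution, since $\mu^\dagger-\nu$ has the same data and a smaller norm.

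Thus the exceptional set in Theorem 3 cannot be omitted, and the bound $R/(2d\ell)$ in Theorem 4 is optimal up to the factor $2d$ as $R/\ell\to\infty$.

*Example 3 (full visibility).* Let $d=1$, let $g\ge0$ be smooth with support $[-\eta,0]$ for a small $\eta>0$, and put $k=g+\frac13g(\cdot-1)$. For $\Omega=\,]0,a[$ with $a>2$, we have $\Omega_0=\,]\eta,a-1[$.

For $x\in\,]-1,0[$, the measure $\nu=\sum_{n\ge0}(-\frac13)^n\delta_{x+n}$ satisfies $k*\nu=g(\cdot-x)$, which vanishes in $\Omega$. Hence $\delta_x-\nu|_X$ has the same data as $\delta_x$ and norm at most $\frac12$. A single peak thus fails to be a minimum norm solution for a whole interval of positions. This interval has distance $\eta$ from $\Omega_0$, an arbitrarily small fraction of the width of the kernel.

## 6 Summary and conclusions

A limited field of view destroys the injectivity of deconvolution for every compactly supported kernel in $L^2$. Nevertheless, the atoms of null measures obey a discrete convolution equation with a square-summable kernel. As a result, the Radon norm identifies almost every configuration of fully visible peaks, regardless of their number, signs and distances. It identifies every configuration which keeps a margin and obeys the density bound of Theorem 4. For finitely many fully visible peaks, uniqueness already implies the source condition, so the convergence rate of [6] needs no further assumption.

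Two quantitative questions remain open. The asymptotically optimal constant in the density bound is determined only up to the factor $2d$. Moreover, the certificate is obtained by a separation argument, which gives no upper bound for the norm of the source element. Such a bound would have to depend on the decay of $\hat k$ and on the distances between peaks of opposite signs.
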